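# Belief Propagation Plus Forwarding Is Asymptotically Optimal for Distributed Decoding of Random Gaussian Codes over Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A codeword of a random Gaussian code is sent through a large sparse linear system with Gaussian noise. The rows of the system and their outputs are divided among a fixed number of receivers, which know the codebook, have unlimited computing power, and may interact for any number of rounds. This paper determines, including the leading constant, how many bits they must exchange to do better than belief propagation (BP). The matrix has $K$ columns, and each row has $\Gamma$ randomly placed, randomly signed entries of equal magnitude, where $(\log K)^2\le\Gamma=K^{o(1)}$. Suppose that the communication budgets allow the best-placed receiver to collect a fraction $\rho$ of the factor graph. The threshold code rate is proved to be $(1-\rho)C_{\rm BP}+\rho\,C_{\rm MAP}$, where $C_{\rm BP}$ is the information rate of the scalar channel created by BP and $C_{\rm MAP}$ is that of the whole system. Below the threshold, running BP and forwarding raw rows recovers the codeword. Above it, no protocol even attains a smaller asymptotic squared error than BP, which ignores the code.**

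## I. Introduction

Belief propagation (BP) on a sparse linear system can match the maximum *a posteriori* (MAP) detector symbol by symbol. Following Montanari and Tse [1], Wang and Guo [2] established this for arbitrary independent inputs when the fixed-point equation of Guo and Verdú [3] has a unique solution $\eta$. Each symbol then sees a scalar Gaussian channel whose signal-to-noise ratio (SNR) is reduced by the factor $\eta$.

These scalar channels do not carry all the information. At load $\beta$, the mutual information per symbol in [2, Theorem 3] is the information of the scalar channel plus

$$\frac{\eta-1-\log\eta}{2\beta}.\tag{1}$$

The same term appears for dense systems [3]–[5], where it is known as the gain of joint over separate decoding [6], [7]. It creates a range of code rates at which a random code can be decoded from the full data but not from the output of BP. The question studied here is what a receiver must spend to obtain a given part of (1).

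Existing lower bounds do not answer this question. Message passing is known to be optimal, in various models, among first-order methods [8] and polynomial estimators [9]. For algorithms restricted only in memory or communication, there are lower bounds for regression [10], [11], tensor estimation [12] and planted detection [13]. They identify the order of the required resource, without its leading constant. A sharp constant is known for the interactive estimation of a scalar correlation [14]. Distributed decoding has also been studied under the assumption that the relaying receivers do not know the codebook [15].

This paper finds the whole tradeoff for random Gaussian codes, against arbitrary interactive protocols that know the codebook. The scalar-channel information costs a vanishing fraction of the bits that describe the factor graph. The term (1) is then obtained in exact proportion to the fraction of the graph assembled in one place. The result holds at every load and SNR, and for as few as two receivers.

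The converse has two parts. First, for independent Gaussian inputs, no description of the data is more informative than the BP estimate together with raw rows of the same total length. Second, knowledge of a random codebook is useless until some receiver has nearly enough information to decode. The second part combines the rectangle property of protocols [16] with sampling in the manner of Maurey's empirical method, and is related to strong soft covering [17].

The randomness of the code matters. Codes matched to message passing can close the gap by other means [18], and no claim is made here about uncoded discrete inputs.

Section II describes the model and Section III states the results. Section IV studies the posterior covariance and proves achievability. Sections V and VI prove the two parts of the converse. Section VII concludes.

## II. Model and Formulation

Logarithms are natural unless indicated. A quantity is *negligible* if it is $O(K^{-c})$ for every $c$.

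### A. Linear System and Factor Graph

Fix a load $\beta>0$ and an SNR $\gamma>0$. Consider

$$\boldsymbol Y=\boldsymbol S\boldsymbol X+\boldsymbol N,\qquad \boldsymbol N\sim\mathcal N(0,\boldsymbol I),$$

with $K$ symbols and $L$ chips, in the limit

$$K\to\infty,\qquad K/L\to\beta,\qquad(\log K)^2\le\Gamma=K^{o(1)}.\tag{2}$$

Each chip $l$ independently picks a uniform ordered tuple $J_l=(J_{l1},\dots,J_{l\Gamma})$ of distinct symbols, and independent uniform signs $\sigma_{lk}$. Row $l$ of $\boldsymbol S$ is

$$\boldsymbol s_l=\sqrt{\beta\gamma/\Gamma}\;\sum_{k=1}^\Gamma\sigma_{lk}\,\boldsymbol e_{J_{lk}},\tag{3}$$

where the $\boldsymbol e_i$ are the coordinate vectors. The matrix, input and noise are independent.

The factor graph joins chip $l$ to the symbols in $J_l$. To leading order, its description takes

$$B=L\Gamma\log_2K\quad\text{bits}.$$

Write $D$ for all the data $(J_l,\sigma_l,Y_l)_{l\le L}$, and $D_A$ for the data of a set $A$ of chips.

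### B. The Inputs

Let $\mu=\mathcal N(0,\boldsymbol I)$ on $\mathbb R^K$. The *uncoded* system has $\boldsymbol X\sim\mu$, and its law is denoted by $\mathsf P$.

A random code $\mathcal C$ of rate $\kappa>0$ consists of $M=\lceil e^{\kappa K}\rceil$ independent samples from $\mu$. In the *coded* system, $\boldsymbol X$ is uniform on a fixed $\mathcal C$, and the law is denoted by $\mathsf P_{\mathcal C}$. Averaging $\mathsf P_{\mathcal C}$ over $\mathcal C$ gives $\mathsf P$.

### C. BP and the Two Information Rates

Let $\boldsymbol G=\boldsymbol S^\top\boldsymbol S$. Under $\mathsf P$, the posterior of $\boldsymbol X$ is

$$\pi_D=\mathcal N(\boldsymbol m,\boldsymbol\Sigma),\qquad\boldsymbol\Sigma=(\boldsymbol I+\boldsymbol G)^{-1},\qquad\boldsymbol m=\boldsymbol\Sigma\boldsymbol S^\top\boldsymbol Y.$$

BP with the prior $\mu$ computes $\boldsymbol m$ asymptotically [2], [19], so we call $\boldsymbol m$ the *BP estimate*.

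Let $\eta\in(0,1)$ be the unique positive solution of

$$\frac1\eta=1+\frac{\beta\gamma}{1+\gamma\eta},\tag{4}$$

and put

$$v=\frac1{1+\gamma\eta},\qquad V=\beta\gamma v=\frac1\eta-1,\qquad\Delta=\frac{\eta-1-\log\eta}{2}.$$

The squared error per symbol of $\boldsymbol m$ tends to $v$. Define

$$C(\rho)=\frac12\log(1+\gamma\eta)+\rho\,\frac\Delta\beta,\qquad0\le\rho\le1.\tag{5}$$

Then $C_{\rm BP}=C(0)$ is the information rate of the scalar channel, and $C_{\rm MAP}=C(1)$ is that of the system.

### D. Distributed Receivers

The chips are divided in advance among a fixed number $n\ge2$ of receivers. Receiver $q$ holds the data $D_q$ of $(\alpha_q+o(1))L$ chips, where $\alpha_q>0$ and $\sum_q\alpha_q=1$. In particular, it initially knows only its own rows of $\boldsymbol S$.

A *protocol* is a finite binary tree. At each internal node, a specified receiver writes on a public board one bit, which is any measurable function of its data. At a leaf, a receiver computes an estimate $\hat{\boldsymbol X}$ from the board and its data. The whole protocol may depend on $\mathcal C$.

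A sequence of protocols has *rates* $(R_q)$ if receiver $q$ writes at most $(R_q+o(1))B$ bits on every path. It has *total rate* $R$ if every path has length at most $(R+o(1))B$. The converses below also cover randomized protocols, by fixing their coins.

## III. Main Results

### A. The Decoding Threshold

By plain forwarding, the largest fraction of the chips that one receiver can collect is

$$\rho=\max_q\Big\{\alpha_q+\sum_{q'\ne q}\min(R_{q'},\alpha_{q'})\Big\}.\tag{6}$$

*Theorem 1 (Exact threshold):* Assume (2) and (3), fix rates $(R_q)$, and let $\rho$ be given by (6). The following hold for a set of codes $\mathcal C$ whose probability tends to one.

(a) If $\kappa<C(\rho)$, some protocol with these rates achieves $\mathsf P_{\mathcal C}\{\hat{\boldsymbol X}=\boldsymbol X\}\to1$.

(b) If $\kappa>C(\rho)$, then for every $\delta<v$ and every protocol with these rates,

$$\mathsf P_{\mathcal C}\{\|\hat{\boldsymbol X}-\boldsymbol X\|^2\le\delta K\}\to0.$$

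The BP estimate can be computed at rates zero. Thus the best attainable squared error jumps from $0$ to exactly that of BP as $\kappa$ crosses $C(\rho)$.

*Corollary 1 (Communication cost):* Let $0<\kappa<C_{\rm MAP}$ and

$$R^*=\left(\frac{\kappa-C_{\rm BP}}{C_{\rm MAP}-C_{\rm BP}}-\max_q\alpha_q\right)_+.$$

Conclusion (a) holds at every total rate above $R^*$, and conclusion (b) holds at every total rate below $R^*$.

As $\kappa$ approaches $C_{\rm MAP}$, the cost approaches that of sending all remaining rows to the largest receiver. For a numerical example, take $\beta=2$ and $\gamma=10$. Then $C_{\rm BP}\approx0.44$ and $C_{\rm MAP}\approx1.00$ bits per symbol. Two equal receivers reach about $0.72$ bits at rates zero, and the threshold then rises linearly until one of them has sent its entire half of the graph.

### B. The Information in a Description of the Data

The next result concerns the uncoded system, and allows the description to be computed centrally.

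*Theorem 2 (Incompressibility):* Let $A$ be a fixed set of $(\alpha+o(1))L$ chips. Let $T$ be a function of $D$ that takes at most $2^{(R+o(1))B}$ values for each value of $D_A$. Put $\rho=\min(1,\alpha+R)$ and fix $u>C(\rho)$. If a set $\mathcal L\subset\mathbb R^K$ is determined by $(T,D_A)$ and satisfies $\mu(\mathcal L)\le e^{-uK}$, then $\mathsf P\{\boldsymbol X\in\mathcal L\}$ is negligible.

*Corollary 2:* For $0<\rho\le1$, the supremum of $I(\boldsymbol X;T)/K$ under $\mathsf P$, over all functions $T$ of $D$ with at most $\rho B$ bits, tends to $C(\rho)$.

Hence the posterior marginals can be described with $o(B)$ bits, while retaining all the information in the joint posterior takes $(1-o(1))B$ bits.

### C. Knowledge of the Codebook

The *noisy version* of a protocol flips each bit independently with probability $K^{-3}$ before it is written. For a node $t$ of a noisy protocol, let $\Lambda_q^t(\boldsymbol x,d)$ be the density with respect to $\mu$ of $\boldsymbol X$ under $\mathsf P$, given that $t$ is visited and $D_q=d$. Put

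$$\Lambda^t=\max_q\Lambda^t_q(\boldsymbol X,D_q).$$

Thus $\log\Lambda^t$ is the information density of the best-informed receiver, evaluated as if there were no code.

*Theorem 3 (Transfer to random codes):* Consider a family of noisy protocols of length at most $K^{1+o(1)}$ in which the leaf determines $\hat{\boldsymbol X}$. Let $0<u<\kappa$ and $\delta>0$. Suppose that the following events have negligible $\mathsf P$-probability, uniformly over the family:

(i) $\Lambda^t\ge e^{uK}$ at some visited node $t$;

(ii) $\|\hat{\boldsymbol X}-\boldsymbol X\|^2\le\delta K$.

Then the supremum over the family of the $\mathsf P_{\mathcal C}$-probability of (ii) tends to zero in probability over $\mathcal C$.

The supremum is taken after $\mathcal C$ is drawn, so the protocol may be tailored to the code.

## IV. The Posterior Covariance and Achievability

### A. Typical Matrices

Fix an integer $r$. A symbol is *good* if its neighborhood of depth $2r$ in the factor graph has no cycle. A chip is good if its neighborhood of depth $2r+1$ has none. All symbols of a good chip are good. Two symbols are *near* if their distance is at most $2r$.

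*Lemma 1:* There is $c_0=c_0(\beta,\gamma)$ such that, for all fixed $r$ and $\epsilon>0$, the following hold outside an event of negligible probability.

(a) All symbol degrees are $(1+o(1))\Gamma/\beta$, and $\|\boldsymbol G\|\le c_0$.

(b) All but $K^{3/4}$ nodes are good.

(c) $|\frac1K\operatorname{tr}\boldsymbol\Sigma-v|\le\epsilon$ and $|\frac1{2K}\log\det(\boldsymbol I+\boldsymbol G)-C_{\rm MAP}|\le\epsilon$.

*Proof:* The claim on degrees follows from the Chernoff bound with relative error $(\log K)^{-1/4}$.

For the norm we use [20, Corollary 3.12]. Suppose a symmetric matrix of order $k$ has independent, symmetrically distributed entries bounded by $b$, and the variances in each row sum to at most $a^2$. Then its norm exceeds $3a+t$ with probability at most $ke^{-ct^2/b^2}$, for a universal $c>0$. Conditionally on the graph, apply this to the symmetric dilation of $\boldsymbol S$, with $a=O(1)$, $b^2=\beta\gamma/\Gamma$ and $t=1$.

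On the event that the degree bounds hold, neighborhoods of fixed depth have size $K^{o(1)}$. A given node then fails to be good with probability at most $K^{-1+o(1)}$. On the same event, the number of such nodes is $K^{o(1)}$-Lipschitz in the Hamming distance between lists of rows. Extend this function to all lists with the same Lipschitz constant. McDiarmid's inequality about the median gives (b).

For a good symbol $i$ and $k\le r$, counting walks on a tree gives

$$(\boldsymbol G^k)_{ii}=M_k+o(1),\qquad\max_{i'\ne i}|(\boldsymbol G^k)_{ii'}|=O(1/\Gamma),\tag{7}$$

where $M_k$ is the $k$th moment of the Marchenko–Pastur law with ratio $\beta$ and mean $\gamma$. Indeed, a closed walk crosses each edge an even number of times, so the signs cancel and the usual moment count applies. A walk of length $2k$ to a different symbol makes at most $k-1$ steps away from its target. There are $O(\Gamma^{k-1})$ such walks, each of weight $O(\Gamma^{-k})$.

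Use (a), (b) and (7) with $r$ as large as needed. Polynomial approximation on $[0,c_0]$ reduces (c) to the Marchenko–Pastur integrals of $1/(1+x)$ and $\frac12\log(1+x)$. These equal $v$ and $C_{\rm MAP}$ [6], [21]. ■

### B. True Rows and Substitute Rows

Given $\epsilon\in(0,1)$, choose a polynomial $p$ within $\epsilon$ of $1/(1+x)$ on $[0,c_0]$, and let $r$ be its degree. Then $\|\boldsymbol\Sigma-p(\boldsymbol G)\|\le\epsilon$, and $p(\boldsymbol G)_{ii'}=0$ unless $i$ and $i'$ are near.

Take a chip $l$, any tuple $j$ of $\Gamma$ distinct symbols, and a set of positions $\Theta\subset\{1,\dots,\Gamma\}$. Put $\psi=|\Theta|/\Gamma$ and

$$\boldsymbol u=\sqrt{\tfrac{\beta\gamma}\Gamma}\sum_{k\in\Theta}\sigma_{lk}\boldsymbol e_{j_k},\qquad\boldsymbol w=\sqrt{\tfrac{\beta\gamma}\Gamma}\sum_{k\notin\Theta}\sigma_{lk}\boldsymbol e_{j_k}.\tag{8}$$

*Lemma 2:* Assume Lemma 1(a). The following hold up to errors $O(\epsilon)+o(1)$, uniformly in $l,j,\Theta$. The constant in $O(\epsilon)$ depends only on $\beta$ and $\gamma$.

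(a) If $l$ is good and $j=J_l$, the covariance of $(\boldsymbol u^\top\boldsymbol X,\boldsymbol w^\top\boldsymbol X)$ under $\pi_D$ is

$$\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix}-\eta\begin{pmatrix}V_1^2&V_1V_2\\V_1V_2&V_2^2\end{pmatrix},\qquad V_1=\psi V,\quad V_2=(1-\psi)V.\tag{9}$$

(b) Suppose that all entries of $j$ are good, that no entry indexed by $\Theta$ is near one indexed by its complement, and that each entry indexed by the complement is near at most a fixed number of the others. Then $\boldsymbol u^\top\boldsymbol\Sigma\boldsymbol w=0$ and $\boldsymbol w^\top\boldsymbol\Sigma\boldsymbol w=V_2$.

*Proof:* (a) Let $\boldsymbol\Sigma'$ be the posterior covariance with chip $l$ deleted. After the deletion, no two symbols of $J_l$ are near, and (7) still holds for them. Hence the restriction of $\boldsymbol\Sigma'$ to $J_l$ is within $2\epsilon+o(1)$ of $v\boldsymbol I$ in operator norm. Now use $\boldsymbol s_l=\boldsymbol u+\boldsymbol w$, $1+V=1/\eta$ and

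$$\boldsymbol\Sigma=\boldsymbol\Sigma'-\frac{\boldsymbol\Sigma'\boldsymbol s_l\boldsymbol s_l^\top\boldsymbol\Sigma'}{1+\boldsymbol s_l^\top\boldsymbol\Sigma'\boldsymbol s_l}.$$

(b) Replace $\boldsymbol\Sigma$ by $p(\boldsymbol G)$. The cross term vanishes. By (7), the diagonal terms of $\boldsymbol w^\top p(\boldsymbol G)\boldsymbol w$ sum to $V_2+O(\epsilon)+o(1)$. There are $O(\Gamma)$ nonzero off-diagonal terms, each of size $O(\Gamma^{-2})$. ■

### C. Proof of Theorem 1(a)

The receivers first compute the BP estimate. Any convergent iteration will do, and we use

$$\boldsymbol x\leftarrow\boldsymbol x+\frac{\boldsymbol S^\top(\boldsymbol Y-\boldsymbol S\boldsymbol x)-\boldsymbol x}{1+c_0}.$$

This contracts toward $\boldsymbol m$ by the factor $c_0/(1+c_0)$. In each step, each receiver writes its contribution to $\boldsymbol S^\top(\boldsymbol Y-\boldsymbol S\boldsymbol x)$ with $O(\log K)$ bits per coordinate. After $O(\log K)$ steps, with high probability, the board holds $\tilde{\boldsymbol m}$ with $\|\tilde{\boldsymbol m}-\boldsymbol m\|=o(1)$. The cost is $O(K\log^2K)=o(B)$ bits.

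The other receivers then forward rows to a receiver that attains (6). It ends up with the submatrix $\boldsymbol S_A$ for a fixed set $A$ of $(\rho+o(1))L$ chips. Put

$$a=1+(1-\rho)\gamma\eta,\qquad\boldsymbol H=a\boldsymbol I+\boldsymbol S_A^\top\boldsymbol S_A,$$

$$\mathcal L=\{\boldsymbol x:\ \|\boldsymbol x\|^2\ge(1-\epsilon)K,\ \ (\boldsymbol x-\tilde{\boldsymbol m})^\top\boldsymbol H(\boldsymbol x-\tilde{\boldsymbol m})\le(1+\epsilon)K\}.$$

Lemma 2(a) with $\psi=1$ shows that $\boldsymbol s_l^\top\boldsymbol\Sigma\boldsymbol s_l\to V\eta$ for all but $o(L)$ chips. Therefore

$$\frac1K\operatorname{tr}(\boldsymbol H\boldsymbol\Sigma)\to av+\rho\gamma v\eta=1.$$

Since $\|\boldsymbol H\|$ is bounded, $\mathsf P\{\boldsymbol X\in\mathcal L\}\to1$.

Multiplying the volume of the ellipsoid by the largest density of $\mu$ on $\mathcal L$ gives

$$\mu(\mathcal L)\le e^{\epsilon K}(\det\boldsymbol H)^{-1/2}.$$

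The matrix $\boldsymbol S_A/\sqrt a$ belongs to the ensemble (3) with load $\beta/\rho$ and SNR $\rho\gamma/a$. For these parameters, (4) reads $1/\eta'=1+\beta\gamma/(a+\rho\gamma\eta')$, and its solution is $\eta'=\eta$. Lemma 1(c) therefore gives

$$\frac1{2K}\log\det\boldsymbol H\to\frac12\log a+\frac12\log\Big(1+\frac{\rho\gamma\eta}a\Big)+\frac{\rho\Delta}\beta=C(\rho).\tag{10}$$

The receiver outputs a codeword in $\mathcal L$. The unsent codewords are independent of $\mathcal L$. If $\kappa<C(\rho)-2\epsilon$, the union bound shows that the error probability, averaged over $\mathcal C$, tends to zero. Markov's inequality completes the proof. ■

## V. Incompressibility of the Posterior

This section proves Theorem 2. We show that each chip still holds undisclosed information about $\boldsymbol X$, at least $\Delta$ times the undisclosed fraction of the entropy of its tuple.

### A. Conditioning on Success

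Suppose that $\mathsf P\{\boldsymbol X\in\mathcal L\}\ge K^{-c}$ along a subsequence. Fix a small $\zeta>0$. The constant $\epsilon\le\zeta$ will be chosen in Section V-C, and it determines $p$ and $r$.

The information density of the full data is

$$\log\frac{d\pi_D}{d\mu}(\boldsymbol X)=\tfrac12\log\det(\boldsymbol I+\boldsymbol G)+\tfrac12\|\boldsymbol X\|^2-\tfrac12(\boldsymbol X-\boldsymbol m)^\top\boldsymbol\Sigma^{-1}(\boldsymbol X-\boldsymbol m).\tag{11}$$

Both quadratic forms are $\chi^2_K$ variables. Let $\mathsf Q$ be $\mathsf P$ conditioned on the following: $\boldsymbol X\in\mathcal L$, the conclusions of Lemma 1 hold, and both forms are within $\epsilon K$ of $K$. Then

$$\mathrm{KL}(\mathsf Q\|\mathsf P)=O(\log K).\tag{12}$$

Until the end of this proof, all expectations and information measures refer to $\mathsf Q$.

Let $\tilde{\boldsymbol m}$ be $\boldsymbol m$ rounded to multiples of $1/K$. Let $F$ consist of $T$, $D_A$, $\tilde{\boldsymbol m}$, all the signs, and the set of good nodes. The last three items take $O(K\log K+L\Gamma)=o(B)$ bits. For $l\notin A$, let $F_l$ consist of $F$ and the tuples $J_{l'}$ with $l'<l$ and $l'\notin A$. All sums over $l$ below exclude $A$.

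Under $\mathsf P$, these tuples are uniform and independent of $D_A$. By (12) and the bound on the range of $T$,

$$\sum_lH(J_l|F_l)\ge(1-\rho-o(1))L\Gamma\log K.\tag{13}$$

Given $F$, the input lies in $\mathcal L$, so $\mathrm{KL}(\mathsf Q_{\boldsymbol X|F}\|\mu)\ge uK$. The chain rule, (11) and (12) give

$$uK+\sum_lI(\boldsymbol X;J_l|F_l)\le\mathsf E\,\mathrm{KL}(\mathsf Q_{\boldsymbol X|D}\|\mu)\le K(C_{\rm MAP}+2\epsilon+o(1)).\tag{14}$$

### B. The Disclosed Part of a Row

A description may disclose parts of a row without saying to which row they belong. The following definition accounts for this.

Call two symbols *linked* if, given $F_l$, they are near with probability at least $\Gamma^{-3}$. Each symbol is near at most $K^{o(1)}$ symbols, so it is linked to at most $\Gamma^3K^{o(1)}=K^{o(1)}$ symbols.

For a tuple $j$, form the graph of links among its $\Gamma$ entries. Let $\Theta_l(j)$ be the set of positions in components with more than $1/\zeta$ entries. This set depends only on $j$ and $F_l$. Put $\psi_l=|\Theta_l(J_l)|/\Gamma$.

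A tuple with $k$ components is specified by a rooted spanning forest on the positions, the $k$ root symbols, and one link for each other position. There are at most $(\Gamma+1)^\Gamma K^{k+o(\Gamma)}$ such tuples. The tuple $J_l$ has at most $(1-\psi_l+\zeta)\Gamma$ components. Hence

$$H(J_l|F_l)\le(\mathsf E[1-\psi_l]+\zeta+o(1))\,\Gamma\log K,$$

and (13) yields

$$\sum_l\mathsf E[1-\psi_l]\ge(1-\rho-\zeta-o(1))L.\tag{15}$$

### C. The Information in the Undisclosed Part

*Lemma 3:* If $\epsilon$ is small enough in terms of $\zeta$, then

$$\sum_lI(\boldsymbol X;J_l|F_l)\ge\Delta\sum_l\mathsf E[1-\psi_l]-4\zeta L-o(L).$$

*Proof:* Draw a substitute $J'_l$ from the law of $J_l$ given $F_l$, conditionally independently of everything else. For any bounded function $f_l$ of $(F_l,\boldsymbol X,j)$, the variational formula for relative entropy gives

$$I(\boldsymbol X;J_l|F_l)\ge\mathsf Ef_l(\boldsymbol X,J_l)-\mathsf Ee^{f_l(\boldsymbol X,J'_l)}+1.\tag{16}$$

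*Step 1: The test function.* With $V_2=(1-\psi)V$, define

$$\phi_\psi(U,W)=\frac12\log(1+V_2)-\frac{(U+W)^2}2+\frac{U^2}{2(1+V_2)}.$$

If $W\sim\mathcal N(0,V_2)$ is independent of $U$, a Gaussian integral gives $\mathsf Ee^{\phi_\psi}=1$.

If instead $(U,W)$ is centered Gaussian with covariance (9), then $\mathsf E(U+W)^2=\eta V$ and $\mathsf EU^2=\eta V_1(1+V_2)$. Thus

$$\mathsf E\phi_\psi=\tfrac12\big[\log(1+V_2)-\eta V_2\big]\ge(1-\psi)\Delta.\tag{17}$$

The inequality holds because the middle expression is concave in $V_2$, vanishes at $0$, and equals $\Delta$ at $V$.

Clip $\phi_\psi$ to $[-\tau,\tau]$ and call the result $\bar\phi_\psi$. For $\tau$ large, uniformly in $\psi$, the first expectation is at most $1+\zeta$ and the second is at least $(1-\psi)\Delta-\zeta$. The expectations of $\bar\phi_\psi$ and $e^{\bar\phi_\psi}$ under a centered Gaussian law are uniformly continuous in $\psi$ and the covariance on bounded sets. Choose $\epsilon$ so that the errors in Lemma 2 change them by at most $\zeta$.

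If chip $l$ is not good, set $f_l=0$. Otherwise form (8) from $j$ and $\Theta_l(j)$, and set

$$f_l(\boldsymbol X,j)=\bar\phi_\psi\big(\boldsymbol u^\top(\boldsymbol X-\tilde{\boldsymbol m}),\ \boldsymbol w^\top(\boldsymbol X-\tilde{\boldsymbol m})\big).$$

*Step 2: Restoring the Gaussian posterior.* Talagrand's inequality [22] bounds the squared Wasserstein distance to a Gaussian law of covariance at most $\boldsymbol I$ by twice the relative entropy. By (12), we can couple $\boldsymbol X$ with a vector $\boldsymbol X^\circ$ whose law given $D$ is $\pi_D$, so that $\mathsf E\|\boldsymbol X-\boldsymbol X^\circ\|^2=O(\log K)$. Hence

$$\boldsymbol Z=(\boldsymbol X-\tilde{\boldsymbol m})-(\boldsymbol X^\circ-\boldsymbol m)$$

satisfies $\|\boldsymbol Z\|^2\le K^{1/4}$ with probability $1-o(1)$. For any tuple $j$,

$$(\boldsymbol u^\top\boldsymbol Z)^2+(\boldsymbol w^\top\boldsymbol Z)^2\le\beta\gamma\sum_{i\in j}Z_i^2.\tag{18}$$

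For the true tuples, the sum of (18) over $l$ is $O(\Gamma\|\boldsymbol Z\|^2)$, which is $o(K)$ in probability.

For the substitutes, let $\omega_{li}=\mathsf Q\{i\in J_l|F_l\}$. All degrees are at most $2\Gamma/\beta$, so

$$\mathsf E\Big(\sum_l\omega_{li}\Big)^2\le2\,\mathsf E\sum_l\omega_{li}\,\mathsf E\Big[\sum_{l'\ge l}1\{i\in J_{l'}\}\Big|F_l\Big]\le2(2\Gamma/\beta)^2.$$

It follows that $\max_i\sum_l\omega_{li}\le K^{2/3}$ with probability $1-o(1)$. On these events, the sum of (18) over the substitutes has conditional mean $O(K^{11/12})$.

The function $\bar\phi$ is bounded and continuous, and its Gaussian arguments have bounded variances. We may therefore replace $\boldsymbol X-\tilde{\boldsymbol m}$ by $\boldsymbol X^\circ-\boldsymbol m$ in both expectations in (16), at a total cost of $o(L)$.

*Step 3: Evaluation.* For a good chip and its true tuple, Lemma 2(a) and (17) bound the conditional mean of $f_l$ given $D$ below by $(1-\psi_l)\Delta-2\zeta$.

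Now consider the substitute for a good chip. All its entries are good, because the set of good nodes is part of $F_l$. Given $F_l$, it is independent of the true graph. So, except with probability $\Gamma^2\Gamma^{-3}$, every near pair among its entries is linked. In that case the definition of $\Theta_l$ supplies the hypotheses of Lemma 2(b), and the conditional mean of $e^{f_l}$ is at most $1+2\zeta$.

Sum (16) over $l$ and recall that all but $o(L)$ chips are good. ■

Combining (14), (15) and Lemma 3 gives

$$u\le C_{\rm MAP}-(1-\rho)\Delta/\beta+O(\zeta)=C(\rho)+O(\zeta).$$

This is false for small $\zeta$, which proves Theorem 2. ■

*Proof of Corollary 2:* Let $\imath_T$ and $\imath_D$ be the information densities of $T$ and $D$ under $\mathsf P$. Given $T$, the set of inputs with $\imath_T\ge uK$ has $\mu$-measure at most $e^{-uK}$. By Theorem 2, it has negligible probability when $u>C(\rho)$. Also $\mathsf Ee^{\imath_T-\imath_D}\le1$, so (11) gives $\mathsf E(\imath_T)_+^2=K^{O(1)}$. The Cauchy–Schwarz inequality yields $I(\boldsymbol X;T)\le uK+o(1)$.

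For the lower bound, take $T=(\tilde{\boldsymbol m},\boldsymbol S_A)$ from Section IV-C, with a fraction of the rows slightly below $\rho$. Apply data processing to the indicator of $\boldsymbol X\in\mathcal L$ and use (10). ■

## VI. From Uncoded Inputs to Random Codes

### A. Sets That Cannot Detect the Code

A *quadric region* is a set on which a given polynomial of degree at most two is nonnegative. Let $\mathcal S_k$ consist of the intersections of one quadric region with $n$ sets of the form

$$\{\boldsymbol x:\ \boldsymbol x\text{ lies in at least }K^2/2\text{ members of a list of at most }k\text{ quadric regions}\}.$$

Let $\mu_{\mathcal C}$ be the empirical measure of the code.

*Lemma 4:* With probability tending to one, for all $k\ge1$ and all $E\in\mathcal S_k$,

$$\mu_{\mathcal C}(E)\le2\mu(E)+K^4k/M.$$

*Proof:* Quadric regions have Vapnik–Chervonenkis dimension at most $(K+1)^2$. Hence $\mathcal S_k$ induces at most $\Pi=e^{O(K^3k)}$ subsets on any $2M$ points. The relative deviation inequality [23, Theorem 5.1] states that, except with probability $4\Pi e^{-M\theta^2/4}$, every set $E$ in the class satisfies

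$$\mu_{\mathcal C}(E)-\mu(E)\le\theta\sqrt{\mu_{\mathcal C}(E)}.$$

This implies $\mu_{\mathcal C}(E)\le2\mu(E)+\theta^2$. Take $\theta^2=K^4k/M$ and sum over $k$. ■

### B. Proof of Theorem 3

Fix $u<u'<\kappa$. At the root, $\Lambda^t$ does not depend on the protocol. By (i) and Markov's inequality, for most codes the $\mathsf P_{\mathcal C}$-probability that it exceeds $e^{u'K}$ is $o(1)$. Fix such a code that also satisfies Lemma 4, and any protocol in the family. All bounds below are uniform in the protocol.

*Step 1: Factorization.* Given the data, the probability of visiting a node $t$ is a product $\prod_qf_q(D_q)$, where $f_q$ collects the bits written by receiver $q$. We suppress the dependence on $t$. Put

$$g_q(\boldsymbol x)=\mathsf E[f_q(D_q)|\boldsymbol X=\boldsymbol x].$$

Because of the bit flips, $\prod_qg_q\ge e^{-K^2}$.

Under $\mathsf P$, let $\mathsf P(t)$ be the probability of visiting $t$, and let $\nu_q$ be the law of $D_q$ given the visit. Let $\lambda_q(\boldsymbol x,\cdot)$ be the density of the measure $f_q\cdot\mathsf P_{D_q|\boldsymbol X=\boldsymbol x}$ with respect to $\nu_q$. If $d$ specifies the rows $\boldsymbol S_d$ and outputs $\boldsymbol y_d$, Bayes' rule gives

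$$\lambda_q(\boldsymbol x,d)=c(d)\,e^{-\|\boldsymbol y_d-\boldsymbol S_d\boldsymbol x\|^2/2},\qquad\Lambda_q^t(\boldsymbol x,d)=\frac{\lambda_q(\boldsymbol x,d)\prod_{q'\ne q}g_{q'}(\boldsymbol x)}{\mathsf P(t)},\tag{19}$$

where $c(d)$ does not depend on $\boldsymbol x$. In particular, the superlevel sets of $\lambda_q(\cdot,d)$ are quadric regions.

Given $\boldsymbol X=\boldsymbol x$ and a visit to $t$, the $D_q$ are independent with laws $\lambda_q(\boldsymbol x,\cdot)\nu_q/g_q(\boldsymbol x)$. This holds under both $\mathsf P$ and $\mathsf P_{\mathcal C}$.

One step of the protocol multiplies $\prod_{q'\ne q}g_{q'}$ by a factor in $[K^{-3},1]$. Hence $\Lambda^t$ grows by at most a factor $K^3$ per step. By considering the first crossing of $e^{u'K}$, it suffices to bound the $\mathsf P_{\mathcal C}$-probabilities of two events:

(A) some visited node has $e^{u'K}\le\Lambda^t\le K^3e^{u'K}$;

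(B) the leaf has $\Lambda^t\le K^3e^{u'K}$, and $\|\hat{\boldsymbol X}-\boldsymbol X\|^2\le\delta K$.

*Step 2: Types.* At a node $t$, define

$$h_q^a(\boldsymbol x)=\nu_q\{d:\lambda_q(\boldsymbol x,d)\ge e^a\},$$

so that $g_q\ge e^ah_q^a$. The *type* of a visit consists of the integers

$$a_q=\lfloor\log\lambda_q(\boldsymbol X,D_q)\rfloor,\qquad b_q=\lceil-\log h_q^{a_q}(\boldsymbol X)\rceil,\qquad q=1,\dots,n.$$

Call a visit *regular* if, for all $q$,

$$|a_q|\le3K^2\quad\text{and}\quad g_q(\boldsymbol X)\le K^6e^{a_q}h_q^{a_q}(\boldsymbol X).$$

If $\Lambda^t\le K^3e^{u'K}$, then $a_q\le3K^2$ by (19). Given $\boldsymbol X$ and the visit, the event $a_q<-3K^2$ has probability at most $e^{-2K^2}$, and each value $a_q=a$ has probability at most $e^{a+1}h_q^a/g_q$. So the conditional probability that a visit is irregular and has $\Lambda^t\le K^3e^{u'K}$ is $O(K^{-4})$. A path has fewer than $K^2$ nodes, and we may discard these visits.

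For a regular visit, $0\le b_q\le5K^2$. There are thus $K^{O(1)}$ regular types. Put $\Omega=\exp\sum_q(a_q-b_q)$. From (19),

$$\frac{e^{b_q}\Omega}{\mathsf P(t)}\le\Lambda_q^t(\boldsymbol X,D_q)\le K^{7n}\frac{e^{b_q}\Omega}{\mathsf P(t)}.$$

With $b=\max_qb_q$, every regular type occurring in (A) or (B) therefore satisfies

$$e^b\Omega\le K^3e^{u'K}\mathsf P(t).\tag{20}$$

In case (A) it also satisfies

$$e^b\Omega\ge K^{-7n}e^{u'K}\mathsf P(t).\tag{21}$$

Fix a node, one of the two cases, and such a type. Let $O=\mathbb R^K$ in case (A). In case (B), let $O$ be the ball of radius $\sqrt{\delta K}$ about the estimate. Put

$$E=\{\boldsymbol x\in O:\ e^{-b_q}\le h_q^{a_q}(\boldsymbol x)<e^{1-b_q}\text{ for all }q\},$$

$$E^+=\{\boldsymbol x\in O:\ h_q^{a_q}(\boldsymbol x)\ge e^{-b_q}/20\text{ for all }q\}.$$

The $\mathsf P_{\mathcal C}$-probability of a visit of this type with $\boldsymbol X\in O$ is at most

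$$e^{2n}\,\Omega\,\mu_{\mathcal C}(E).\tag{22}$$

*Step 3: Sampling.* For each $q$, draw $\lceil K^2e^{b_q}\rceil$ independent samples $d$ from $\nu_q$. Let $\tilde E$ be the set of $\boldsymbol x\in O$ such that, for every $q$, at least $K^2/2$ of these samples satisfy $\lambda_q(\boldsymbol x,d)\ge e^{a_q}$. Then $\tilde E\in\mathcal S_k$ with $k=\lceil K^2e^b\rceil$.

For $\boldsymbol x\in E$, each count has mean at least $K^2$. The Chernoff bound shows that $\boldsymbol x\notin\tilde E$ with probability at most $ne^{-K^2/8}$. For $\boldsymbol x\in O\setminus E^+$, some count has mean at most $K^2/10$, so $\boldsymbol x\in\tilde E$ with probability at most $e^{-K^2/8}$.

There are only $e^{O(K)}$ codewords. Hence, for some outcome of the sampling, $\tilde E$ contains every codeword in $E$ and $\mu(\tilde E\setminus E^+)\le1/M$. Lemma 4 and (20) now give

$$\Omega\,\mu_{\mathcal C}(E)\le2\,\Omega\,\mu(E^+)+K^{10}e^{-(\kappa-u')K}\mathsf P(t).\tag{23}$$

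*Step 4: Comparison with the uncoded system.* By the definitions of $\lambda_q$ and $E^+$,

$$\Omega\,\mu(E^+)\le20^n\,\mathsf P\{t\text{ is visited},\ \boldsymbol X\in E^+,\ \lambda_q(\boldsymbol X,D_q)\ge e^{a_q}\text{ for all }q\}.\tag{24}$$

On the event in (24), equation (19) gives $\Lambda^t\ge20^{-n}e^b\Omega/\mathsf P(t)$. In case (A), this exceeds $e^{uK}$ by (21), so event (i) occurs. In case (B), we have $\boldsymbol X\in O$, so event (ii) occurs.

Sum (22)–(24) over nodes and types. There are $K^{O(1)}$ types, and each run visits fewer than $K^2$ nodes. The total is at most

$$K^{O(1)}\Big(\mathsf P\{\text{(i)}\}+\mathsf P\{\text{(ii)}\}+e^{-(\kappa-u')K}\Big),$$

which tends to zero. ■

### C. Proofs of Theorem 1(b) and Corollary 1

We may assume that the estimate is written on the board. After truncation and rounding, this adds $O(K\log K)=o(B)$ bits and requires an arbitrarily small increase in $\delta$. We may also pass to the noisy version, which differs from the original with probability $o(1)$. It remains to verify the hypotheses of Theorem 3 for some $u$ with $C(\rho)<u<\kappa$.

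For (i), fix a receiver $q$, a step of the protocol, and the pattern of bit flips. Let $A$ contain the chips of $q$ and those of every $q'$ with $R_{q'}\ge\alpha_{q'}$. Given $D_A$, the current node $t$ is determined by the bits of the remaining receivers. Thus Theorem 2 applies to $T=t$, with $\alpha+R$ at most the value (6). Take

$$\mathcal L=\{\boldsymbol x:\Lambda_q^t(\boldsymbol x,D_q)\ge e^{uK}\}.$$

Since $\Lambda_q^t(\cdot,D_q)$ is a probability density, $\mu(\mathcal L)\le e^{-uK}$. Hence $\mathsf P\{\boldsymbol X\in\mathcal L\}$ is negligible. Theorem 2 holds for every sequence of choices, so this bound is uniform over protocols with the given budgets, steps and flip patterns. Average over the flips and sum over steps and receivers.

For (ii), condition on $D$ and the flips. Then $\hat{\boldsymbol X}$ is fixed and $\boldsymbol X\sim\mathcal N(\boldsymbol m,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma\preceq\boldsymbol I$. The conditional mean of $\|\boldsymbol X-\hat{\boldsymbol X}\|^2$ is at least $\operatorname{tr}\boldsymbol\Sigma$. By Lemma 1(c) and Gaussian concentration of the norm, event (ii) has negligible probability for $\delta<v$. This proves Theorem 1(b).

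For a protocol of total rate $R$, use the same argument with $A$ equal to the chips of $q$ alone. It gives the threshold $C(\min(1,\max_q\alpha_q+R))$. Section IV-C attains this threshold by forwarding to the largest receiver. Solving (5) for $R$ proves Corollary 1. ■

## VII. Conclusion

For random Gaussian codes over the sparse ensemble (2)–(3), the two terms of the mutual information formula have different communication costs. The scalar-channel term is available at vanishing rate, and the joint decoding term is obtained in proportion to the share of the factor graph held by one receiver. Interaction, compression of the rows and knowledge of the codebook do not improve this tradeoff. Above the resulting code rate, the BP estimate is asymptotically optimal in squared error.

Theorem 3 uses neither the Gaussian form of $\mu$ nor the sparsity of $\boldsymbol S$. The corresponding converse for random codes over other constellations, or for dense matrices, therefore needs only an analogue of Theorem 2. The exact tradeoff for uncoded discrete inputs beyond the BP threshold is not settled here.
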